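# Aggregate Demand in Consumer Networks with Nonlinear Utilities: The Hidden Restrictions of Positive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which demand systems a consumer network can generate when the seller posts one price per market segment and sees only segment totals. The model is that of Bracale and Michailidis (2026), with nonlinear utilities, a directed and signed network, and either a contraction or a variational condition for uniqueness. With positive externalities and the variational condition, the law of demand holds and segments are complements. We find two further restrictions, which hold for any number of consumers and any utilities. First, we determine the attainable price-response matrices exactly. They form a cone generated by linear orders of the segments. The linear ordering polytope is a section of this cone, and its symmetric members are the completely positive matrices. Second, a reflection inequality links demand at distant prices. It implies that the attainable step demands are exactly those of single-minded buyers. By contrast, negative externalities alone generate every continuous demand that obeys the law of demand. Under the variational condition, some systems of complements can therefore be explained by congestion but not by positive peer effects.

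## 1 Introduction and Related Work

Sellers seldom see the social network behind their customers. A typical firm sets one price for each of a few segments, such as regions or age groups, and records how much each segment buys. A network model is then a hypothesis about hidden consumers, utilities and links. Its content for the seller is what it implies about segment demand.

Bracale and Michailidis (2026) study network pricing with nonlinear utilities and directed, signed links. They obtain a unique equilibrium from either of two incomparable hypotheses, a *contraction condition* and a *variational condition*. They compare these hypotheses as conditions on matrices. We compare them as theories of demand: **which maps from segment prices to segment totals can each version of the model generate?**

Two restrictions are easy to see. The variational condition gives the law of demand, and positive externalities make the segments complements. With unlimited hidden consumers, one might expect nothing else to survive aggregation. This is true of each hypothesis alone. It is false when they hold together, as they do in the classical symmetric model.

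**Prior Work on Network Games.** Ballester et al. (2006) and Candogan et al. (2012) express equilibria and optimal prices through the Katz–Bonacich matrix of a known network. Parise and Ozdaglar (2019) obtain uniqueness and comparative statics from variational inequalities. These works go from the network to the demand. For symmetric positive networks, the Katz–Bonacich matrix is completely positive by a classical Cholesky argument (see Berman and Shaked-Monderer, 2003). That argument does not apply to directed networks. Our substitute borrows the idea behind the dilation of positive contractions by Akcoglu and Sucheston (1977).

**Prior Work on Aggregation and Representation.** Our question is a network analogue of the Sonnenschein–Mantel–Debreu problem (Debreu, 1974). Deb (2009) and Carvajal (2010) study testability with externalities for budget-constrained agents. Brown and Calsamiglia (2007) characterize the demand of one quasilinear consumer, and Aguiar et al. (2025) rationalize the weak axiom with skew-symmetric preferences. We know of no earlier characterization for hidden consumer networks.

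The two uniqueness conditions also govern implicit neural networks (El Ghaoui et al., 2021; Winston and Kolter, 2020). Goujon (2026) and Murari et al. (2026) recently proved universality theorems for 1-Lipschitz networks, which are closely related to our benchmarks in Section 4. Our main results show how universality fails under a sign restriction. A discrete precedent is the theorem of Živný et al. (2009) that pairwise submodular terms with hidden variables cannot express every submodular function.

The **key contributions** are the following.

1. **The exact cone of price responses.** We characterize the response matrices of positive networks under the variational condition (Theorem 1). New restrictions appear with three segments, and testing them is NP-hard.
2. **A nonlocal restriction and its consequence.** We prove a four-price inequality (Theorem 2) and use it to classify the attainable step demands (Theorem 3). The inequality has force with only two segments.
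3. **The source of the restrictions.** Both disappear if links may be negative, or if only contraction is assumed (Theorem 4).

**General notation.** Inequalities between vectors or matrices, absolute values and positive parts are entrywise. We write $\mathbf 1$ for the all-ones vector, $e_k$ for a basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. The spectral radius is $\rho(\cdot)$, and $\nabla q$ is the Jacobian $(\partial q_k/\partial p_l)$.

## 2 Problem Formulation

**Model Setup.** There are $K$ segments. Prices range over a compact box $\mathcal P\subset\mathbb R^K$ with nonempty interior and top corner $\bar p$. A *market* has any finite number $N$ of consumers. Consumer $i$ belongs to segment $\sigma(i)$, and $S$ is the $N\times K$ matrix with rows $e_{\sigma(i)}^\top$. The network $G=(g_{ij})$ has zero diagonal. The market is *positive* if $G\ge0$ and *symmetric* if $G=G^\top$.

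**Consumer objective.** Consumer $i$ chooses $x_i$ in a nonempty closed interval $\mathcal X_i\subseteq\mathbb R_+$ to maximize

$$s_ix_i-h_i(x_i),\qquad\text{where } s=a-Sp+Gx. \tag{1}$$

Here $h_i$ is continuous and $\mu_i$-strongly convex on $\mathcal X_i$, with $\mu_i>0$. This is the model of Bracale and Michailidis with utility measured in money ($b_i=1$) and the intensity $\delta$ absorbed into $G$. Put $D=\operatorname{diag}(\mu_i)$ and $J=D-G$. Their two conditions are

$$\textbf{Contraction: }\ \rho(D^{-1}|G|)<1,\qquad\qquad \textbf{Variational: }\ y^\top Jy>0\ \text{ for all } y\neq0 .$$

Either gives a unique equilibrium $x(p)$ for every $p\in\mathbb R^K$, by Banach's theorem or by strong monotonicity. A market is *linear-quadratic* if $h_i(x)=\mu_ix^2/2$. Any matrix $J$ with positive diagonal defines such a market.

**Seller observation.** The seller sees the *segment demand* $q(p)=S^\top x(p)$. We call $-\nabla q(p)$ its *response matrix*.

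**Definition 1.** A class of markets *generates* $q:\mathcal P\to\mathbb R_+^K$ if some sequence of its markets has demands converging to $q$ at every interior continuity point of $q$.

When $q$ is continuous, all our constructions converge uniformly on $\mathcal P$.

### 2.1 The evident restrictions

The best response $x_i=\beta_i(s_i)$ is nondecreasing and $1/\mu_i$-Lipschitz. Hence $x_i$ and $w_i:=s_i-\mu_ix_i$ are *both nondecreasing functions of $s_i$*. In these variables (1) reads

$$Jx+w=a-Sp. \tag{2}$$

Comparing the equilibria at two prices gives

$$\langle p'-p,\;q-q'\rangle=(x-x')^\top J(x-x')+\sum_i(x_i-x_i')(w_i-w_i'), \tag{3}$$

and every term of the last sum is nonnegative.

**Lemma 1.**

(a) A positive variational market satisfies the contraction condition. A symmetric contraction market satisfies the variational condition.

(b) Variational markets obey the *law of demand*, $\langle p-p',q(p)-q(p')\rangle\le0$.

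(c) In a positive contraction market, $s(p)$ and $q(p)$ are *nonincreasing*: each coordinate is nonincreasing in each price.

(d) In a symmetric variational market, $q=-\nabla U$ for a convex function $U$.

The properties of $q$ in (b)–(d) pass to every continuous demand that the class generates.

## 3 Hidden restrictions of positive externalities

### 3.1 Price responses and linear orders

By Lemma 1, a response matrix $M$ of a positive variational market is nonnegative, and $M+M^\top$ is positive semidefinite. The exact answer is a smaller cone.

**Definition 2 (Ordering cone).** For $v\in\mathbb R^K_+$ and a linear order $\prec$ of the segments, let

$$R(v,\prec)_{kl}=\begin{cases}v_kv_l & k\prec l,\\ v_k^2/2 & k=l,\\ 0 & l\prec k.\end{cases}$$

The cone $\mathcal L_K$ consists of all finite sums of such matrices.

This cone is closed, because the generators with $\|v\|=1$ form a compact set on which the trace is $1/2$. A matrix is *completely positive* if it is a sum of matrices $vv^\top$ with $v\ge0$. We have $R+R^\top=vv^\top$, and $R^\top$ is the generator for the reversed order. So the symmetric members of $\mathcal L_K$ are exactly the completely positive matrices.

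**Theorem 1 (Price responses).**

(i) If positive variational markets generate a continuous demand $q$, then $-\nabla q(p)\in\mathcal L_K$ at every interior point of differentiability.

(ii) Let $q(p)=c-Mp$ be nonnegative on $\mathcal P$. Positive variational markets generate $q$ if and only if $M\in\mathcal L_K$. Symmetric positive variational markets generate $q$ if and only if $M$ is completely positive.

**Remark 1 (Economic Interpretation).** The generator $R(v,\prec)$ is the limiting response of a long chain in which each consumer imitates the next. To first order, every positive variational market thus looks like a collection of disjoint chains, whatever its feedback loops. With one consumer per segment, the theorem says that $J^{-1}\in\mathcal L_N$. In particular, the symmetrized Katz–Bonacich matrix $J^{-1}+J^{-\top}$ is completely positive, even for directed networks.

**Corollary 1.**

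(a) The cone $\mathcal L_2$ consists of all $M\ge0$ with $M+M^\top$ positive semidefinite.

(b) For $K\ge3$, every $M\in\mathcal L_K$ satisfies the sharp inequality
$$M_{12}+M_{23}+\dots+M_{K1}\le 2\cos\!\Big(\frac{\pi}{K+1}\Big)\operatorname{tr}M .$$

(c) If $M+M^\top=\mathbf 1\mathbf 1^\top$, then $M\in\mathcal L_K$ if and only if some random linear order has $\Pr(k\prec l)=M_{kl}$ for all $k\ne l$.

(d) Deciding membership in $\mathcal L_K$, with $K$ part of the input, is NP-hard.

The set in (c) is the linear ordering polytope of random utility theory (Fishburn, 1992). Every one of its facets is therefore a restriction on demand.

**Example 1 (A Condorcet cycle of price effects).** The matrix

$$M=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}$$

is nonnegative, and its symmetric part $\mathbf 1\mathbf 1^\top$ is completely positive. It violates (b), since $6>3\sqrt2$. No positive variational market has a response matrix in some fixed neighborhood of $M$.

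### 3.2 Reflections and step demands

Theorem 1 concerns one price at a time. The next restriction does not follow from it.

**Theorem 2 (Reflection inequality).** Consider a positive variational market and prices $p^-\le p'\le p^+$. Put

$$\hat p=p^-+p^+-p',\qquad \hat q=q(p^-)+q(p^+)-q(p').$$

Then for every price $p$,

$$\langle p-\hat p,\;q(p)-\hat q\rangle\le\langle p^+-p^-,\;q(p^-)-q(p^+)\rangle. \tag{4}$$

Thus the reflected observation $(\hat p,\hat q)$ obeys the law of demand against every true observation, up to an error that does not depend on $p$.

**Example 2 (A base good and an add-on).** Consider the demand of a buyer who values the bundles $(0,0)$, $(1,0)$, $(1,1)$ at $0$, $10$, $20$. It includes these observations:

| | $p^-$ | $p'$ | $p^+$ | $p$ |
|---|---|---|---|---|
| price | $(9,9)$ | $(9,11)$ | $(11,11)$ | $(17,1)$ |
| demand | $(1,1)$ | $(1,0)$ | $(0,0)$ | $(1,1)$ |

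Here $\hat p=(11,9)$ and $\hat q=(0,1)$, so (4) would read $6\le4$.

The violation persists for the multinomial logit version of this demand at small temperature $\tau$. With choice probabilities $\pi_b$, its response matrix is $\tau^{-1}\sum_{b\le b'}\pi_b\pi_{b'}(b'-b)(b'-b)^\top$, which is completely positive at every price. This smooth demand passes the test of Theorem 1 everywhere, yet positive variational markets do not generate it.

A *step demand* is a map $q(p)\in\arg\max_{b\in\mathcal B}\{\nu_b-\langle p,b\rangle\}$, where $\mathcal B\subset\mathbb R_+^K$ is finite and $\nu_b\in\mathbb R$. An interior price is *regular* if the maximizer is unique. The regular prices are exactly the interior continuity points.

**Theorem 3 (Step demands).** For a step demand $q$, the following are equivalent.

(i) Positive variational markets generate $q$.

(ii) Symmetric positive variational markets generate $q$.

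(iii) There are $q^0,v_1,\dots,v_m\in\mathbb R^K_+$ and $c_1,\dots,c_m\in\mathbb R$ such that, at regular prices,

$$q(p)=q^0+\sum_{j=1}^m v_j\,\mathbb 1\{\langle v_j,p\rangle<c_j\}. \tag{5}$$

**Remark 2 (Cascades).** Each term of (5) is a *single-minded* buyer, who takes the bundle $v_j$ when it costs less than $c_j$. So a network near instability can produce abrupt cascades. If it produces nothing else, each cascade has a fixed composition and is triggered by its own total cost, independently of the others.

A similar rigidity holds for symmetric signed networks under contraction.

**Proposition 1.** Let $q$ be an affine demand or a step demand. Symmetric contraction markets generate $q$, after a suitable constant vector is added, if and only if:

- in the affine case, the response matrix is symmetric positive semidefinite;
- in the step case, (5) holds with $q^0,v_j\in\mathbb R^K$.

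## 4 Markets without hidden restrictions

In the remaining classes, the restrictions of Lemma 1 are the only ones. The proofs adapt known approximation devices, credited in Appendix C. The added constraint is that every hidden consumer faces a posted price and is counted in a segment total.

**Proposition 2 (Finite data).** Let $(p^s,q^s)_{s=1}^n$ be observations with distinct, strictly positive bundles. Some variational market reproduces them exactly if and only if
$$\langle p^s-p^t,q^s-q^t\rangle<0\quad\text{for all } s\ne t.$$
In that case a linear-quadratic variational market with $n+K$ consumers and $G\le0$ does so. It can also be taken symmetric if there are numbers $U_s$ with $U_t-U_s>\langle q^s,p^s-p^t\rangle$ for all $s\neq t$.

**Theorem 4 (Benchmarks).** Let $q:\mathcal P\to\mathbb R_+^K$ be continuous.

(i) Contraction markets generate $q$.

(ii) Positive contraction markets generate $q$ if and only if it is nonincreasing.

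(iii) Variational markets generate $q$ if and only if it obeys the law of demand. One may require in addition that $G\le0$. Alternatively, one may require that $G$ be acyclic, so that both uniqueness conditions hold.

(iv) Symmetric variational markets generate $q$ if and only if $q=-\nabla U$ in the interior of $\mathcal P$ for a convex $U$. One may require that $G\le0$.

**Remark 3 (Complements from congestion).** The logit demand of Example 2 is a system of complements. By (iv), symmetric variational markets with only negative externalities generate it. By Theorem 2, variational markets with only positive externalities do not.

By Lemma 1(a), the following table covers every combination of positivity, symmetry and the two conditions.

| Network | Condition | Demands generated |
|---|---|---|
| signed, directed | contraction | continuous: all |
| signed, directed | variational, or both | continuous: law of demand |
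| signed, symmetric | variational | continuous: $-\nabla U$ with $U$ convex |
| positive, directed | contraction | continuous: nonincreasing |
| positive, directed | variational | affine: $\mathcal L_K$; step: single-minded |
| positive, symmetric | either | affine: completely positive; step: single-minded |
| signed, symmetric | contraction | affine and step: as in Proposition 1 |

## 5 Future directions: addressing limitations

For the last three rows of the table, we have characterized the affine demands and the step demands, but not all demands. We do not know whether Theorems 1 and 2 together are sufficient. Nor do we know whether directed positive variational markets generate any gradient demand that symmetric ones cannot. In the affine and step cases they do not. Finally, our restrictions hold for every $N$, but our constructions may use many consumers and strong links. Bounds on degrees or link weights could add restrictions.

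## References

- Aguiar, V. H., Hjertstrand, P., Serrano, R., and Evren, Ö. (2025). A rationalization of the weak axiom of revealed preference. arXiv:1906.00296.
- Akcoglu, M. A. and Sucheston, L. (1977). Dilations of positive contractions on $L_p$ spaces. *Canad. Math. Bull.*, 20.
- Ballester, C., Calvó-Armengol, A., and Zenou, Y. (2006). Who's who in networks. Wanted: the key player. *Econometrica*, 74.
- Berman, A. and Shaked-Monderer, N. (2003). *Completely Positive Matrices*. World Scientific.
- Bolker, E. D. (1969). A class of convex bodies. *Trans. Amer. Math. Soc.*, 145.
- Bracale, D. and Michailidis, G. (2026). Equilibrium and pricing in consumer networks with nonlinear utilities: an online shape-constrained learning approach. arXiv:2605.14193.
- Brown, D. J. and Calsamiglia, C. (2007). The nonparametric approach to applied welfare analysis. *Economic Theory*, 31.
- Candogan, O., Bimpikis, K., and Ozdaglar, A. (2012). Optimal pricing in networks with externalities. *Operations Research*, 60.
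- Carvajal, A. (2010). The testable implications of competitive equilibrium in economies with externalities. *Economic Theory*, 45.
- Deb, R. (2009). A testable model of consumption with externalities. *J. Econ. Theory*, 144.
- Debreu, G. (1974). Excess demand functions. *J. Math. Econ.*, 1.
- Dickinson, P. J. C. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.*, 57.
- El Ghaoui, L., Gu, F., Travacca, B., Askari, A., and Tsai, A. (2021). Implicit deep learning. *SIAM J. Math. Data Sci.*, 3.
- Fishburn, P. C. (1992). Induced binary probabilities and the linear ordering polytope: a status report. *Math. Social Sci.*, 23.
- Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
- Mikulincer, D. and Reichman, D. (2022). Size and depth of monotone neural networks: interpolation and approximation. *NeurIPS*.
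- Minty, G. J. (1970). On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.*, 76.
- Murari, D., Furuya, T., and Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- Parise, F. and Ozdaglar, A. (2019). A variational inequality framework for network games. *Games Econ. Behav.*, 114.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Winston, E. and Kolter, J. Z. (2020). Monotone operator equilibrium networks. *NeurIPS*.
- Živný, S., Cohen, D. A., and Jeavons, P. G. (2009). The expressive power of binary submodular functions. *Discrete Appl. Math.*, 157.

## Appendix Roadmap

- **Appendix A** proves Lemma 1, Theorem 1 and Corollary 1.
- **Appendix B** proves Theorems 2 and 3 and Proposition 1.
- **Appendix C** proves Proposition 2 and Theorem 4.

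Two facts are used throughout. First, each class is closed under disjoint unions, which add demands, and it produces every constant demand (take singleton sets $\mathcal X_i$).

Second, the contraction condition is equivalent to $|G|\lambda<D\lambda$ for some vector $\lambda>0$. The best-response map is then a contraction in the norm $\max_i|x_i|/\lambda_i$. The condition holds when $J$ is strictly diagonally dominant, and it is preserved by $J\mapsto\Lambda J\Lambda$ for invertible diagonal $\Lambda$.

## A The ordering cone

### A.1 Proof of Lemma 1

(a) If $G\ge0$, a Perron vector $y$ satisfies $Gy=\rho Dy$ with $\rho=\rho(D^{-1}G)$. Then $0<y^\top Jy=(1-\rho)y^\top Dy$, so $\rho<1$. If $G$ is symmetric, then $\|D^{-1/2}GD^{-1/2}\|\le\rho(D^{-1}|G|)<1$, so $J$ is positive definite.

(b) This follows from (3).

(c) Best-response iterates from a fixed starting point are nonincreasing in $p$, and they converge to $x(p)$. Hence $x$, $s$ and $q$ are nonincreasing.

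(d) The equilibrium is the unique maximizer of the strongly concave potential
$$\langle a-Sp,x\rangle+\tfrac12x^\top Gx-\sum_ih_i(x_i).$$
The maximum value $U(p)$ is convex, with gradient $-q(p)$.

Properties (b) and (c) are preserved by pointwise limits. For (d), a map is a selection from the subdifferential of a convex function if and only if it is cyclically monotone (Rockafellar, 1970, Theorem 24.8). Cyclic monotonicity is preserved by pointwise limits, and a continuous selection on an open set is the gradient. ∎

### A.2 Decomposing a network into chains

**Lemma 2.** Let $H\ge0$ be an $N\times N$ matrix with $y^\top Hy<\|y\|^2$ for all $y\ne0$. Let $W\ge0$ be an $N\times K$ matrix with at most one nonzero entry in each row. Then $W^\top(I-H)^{-1}W\in\mathcal L_K$.

*Proof.* **Step 1: Two substochastic matrices.** Put $T=I-\varepsilon(I-H)$. For small $\varepsilon>0$ we have $T\ge0$ and $\|T\|<1$, because
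$$\|Ty\|^2=\|y\|^2-2\varepsilon\, y^\top(I-H)y+\varepsilon^2\|(I-H)y\|^2 .$$
Since $(I-H)^{-1}=\varepsilon\sum_{m\ge0}T^m$, it suffices to treat this last sum.

The matrix $\left(\begin{smallmatrix}0&T\\T^\top&0\end{smallmatrix}\right)$ is nonnegative and has norm below one. Its Neumann series gives vectors $\lambda,\pi\ge\mathbf 1$ with $\lambda=T\pi+\mathbf 1$ and $\pi=T^\top\lambda+\mathbf 1$. Define
$$A_{ij}=\lambda_iT_{ij}/\pi_j,\qquad B_{ij}=T_{ij}\pi_j/\lambda_i .$$
Then $A_{ij}B_{ij}=T_{ij}^2$. Column $j$ of $A$ sums to $1-1/\pi_j$, and row $i$ of $B$ sums to $1-1/\lambda_i$. The identities $\mathbf 1^\top(I-A)\sum_n A^n=\mathbf 1^\top$ and $\sum_n B^n(I-B)\mathbf 1=\mathbf 1$ therefore read

$$\sum_{n\ge0}\sum_{i'}\frac{(A^n)_{i'i}}{\pi_{i'}}=1,\qquad \sum_{n\ge0}\sum_{j'}\frac{(B^n)_{jj'}}{\lambda_{j'}}=1\qquad\text{for all } i,j. \tag{6}$$

**Step 2: Weights along walks.** For each finite sequence $\gamma=(i_0,\dots,i_n)$ of indices and each $0\le s\le n$, set
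$$c_s(\gamma)=\Big(\frac1{\pi_{i_0}}\prod_{r<s}A_{i_ri_{r+1}}\prod_{s\le r<n}B_{i_ri_{r+1}}\cdot\frac1{\lambda_{i_n}}\Big)^{1/2}.$$
For $s\le t$,
$$c_sc_t=\frac1{\pi_{i_0}}\prod_{r<s}A_{i_ri_{r+1}}\ \prod_{s\le r<t}T_{i_ri_{r+1}}\ \prod_{t\le r<n}B_{i_ri_{r+1}}\cdot\frac1{\lambda_{i_n}} .$$
Fix the middle piece $(i_s,\dots,i_t)$ and sum over all initial and final pieces, of all lengths. By (6), each of these two sums equals one. Hence, for every $m\ge0$,

$$\sum_\gamma\ \sum_{0\le s\le n-m}c_s\,c_{s+m}\,e_{i_s}e_{i_{s+m}}^\top=T^m . \tag{7}$$

Put $\omega_s=c_sW^\top e_{i_s}$, a nonnegative multiple of a basis vector of $\mathbb R^K$. All terms are nonnegative, so (7) gives
$$W^\top\sum_{m\ge0}T^m\,W=\tfrac12W^\top W+\sum_\gamma Z(\gamma),\qquad Z(\gamma)=\tfrac12\sum_s\omega_s\omega_s^\top+\sum_{s<t}\omega_s\omega_t^\top .$$

**Step 3: Each walk is a mixture of orders.** Fix $\gamma$ and let $v=\sum_s\omega_s$. For each $k$ with $v_k>0$, independently draw a position $\tau_k$ with $\Pr(\tau_k=s)=(\omega_s)_k/v_k$. These positions are distinct, since each $\omega_s$ has at most one nonzero entry. Order the segments by position, placing those with $v_k=0$ last. Then
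$$Z_{kk}=v_k^2/2,\qquad Z_{kl}=v_kv_l\Pr(k\prec l)\quad(k\ne l).$$
So $Z(\gamma)=\mathbb E\,R(v,\prec)\in\mathcal L_K$. The matrix $W^\top W$ is diagonal and nonnegative, so it also lies in $\mathcal L_K$. The result follows because the cone is closed. ∎

### A.3 Proof of Theorem 1

**Part (i).** Fix a positive variational market, which is a contraction market by Lemma 1(a). Mollify each $\beta_i$ to a smooth $\beta_i^\varepsilon$, with derivative in $[0,1/\mu_i]$, so that $\beta_i^\varepsilon\to\beta_i$ uniformly. The maps $x\mapsto\beta^\varepsilon(a-Sp+Gx)$ are contractions with a common constant. Their fixed points $x^\varepsilon(p)$ are therefore smooth and converge uniformly to $x(p)$.

Let $\Theta\le D^{-1}$ be the diagonal matrix of the derivatives of the $\beta_i^\varepsilon$ at the fixed point. With $W=\Theta^{1/2}S$ and $H=\Theta^{1/2}G\Theta^{1/2}$, differentiation gives
$$-\nabla(S^\top x^\varepsilon)=S^\top(I-\Theta G)^{-1}\Theta S=W^\top(I-H)^{-1}W .$$
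Take $y\ne0$ and put $z=\Theta^{1/2}y$. If $z=0$, then $y^\top Hy=0$. Otherwise $y^\top Hy=z^\top Gz<z^\top Dz\le\|y\|^2$. Lemma 2 thus places the displayed matrix in $\mathcal L_K$.

Let $\chi$ be a smooth probability density with compact support in the interior of $\mathcal P$. Integrating by parts and letting $\varepsilon\to0$ gives

$$\int q(p)\,\nabla\chi(p)^\top dp\in\mathcal L_K . \tag{8}$$

Now let $q_n\to q$ be a generating sequence. On the support of $\chi$ we have $0\le q_n\le q_n(p^-)$, where $p^-$ is an interior price below that support. By dominated convergence, (8) holds for the limit. Rescaling $\chi$ toward a point of differentiability proves (i).

**Part (ii).** Necessity follows from (i), together with Lemma 1(d) in the symmetric case.

For sufficiency, write $q(p)=q(\bar p)+M(\bar p-p)$. If $J$ defines a positive variational market, then $J^{-1}\ge0$ by the Neumann series. The linear-quadratic market with $a=S\bar p$ and $\mathcal X_i=\mathbb R_+$ then has equilibrium $J^{-1}S(\bar p-p)$ on $\mathcal P$. Using disjoint unions, it suffices to approximate each nonzero generator by matrices $S^\top J^{-1}S$.

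For $R(v,\prec)$, take $m$ consumers from each segment with $v_k>0$, and list the segments in the order $\prec$. Let $\Sigma$ have ones on the superdiagonal and zeros elsewhere. Put
$$\Lambda=\operatorname{diag}(v_{\sigma(i)}/m),\qquad J=\Lambda^{-1}(I-\Sigma)\Lambda^{-1}.$$
The market is positive. It is variational because $2y^\top(I-\Sigma)y=y_1^2+y_N^2+\sum_{i<N}(y_i-y_{i+1})^2$. Since $(J^{-1})_{ij}=\Lambda_{ii}\Lambda_{jj}\mathbb 1\{i\le j\}$,
$$S^\top J^{-1}S=R(v,\prec)+\tfrac1{2m}\operatorname{diag}(v_k^2).$$

For $vv^\top$, take one consumer in each of the $r$ segments with $v_k\ne0$. Put $\Lambda=\operatorname{diag}(v_{\sigma(i)})$ and

$$J=\varepsilon^{-1}\Lambda^{-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{r+\varepsilon}\Big)\Lambda^{-1}. \tag{9}$$

The middle factor is strictly diagonally dominant. So this is a symmetric contraction market, and it is positive when $v\ge0$. Finally $J^{-1}=\Lambda(\mathbf 1\mathbf 1^\top+\varepsilon I)\Lambda$, so $S^\top J^{-1}S\to vv^\top$ as $\varepsilon\to0$. ∎

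### A.4 Proof of Corollary 1

(a) Every generator satisfies the two conditions. Conversely, they give $M_{12}+M_{21}\le2\sqrt{M_{11}M_{22}}$. Choose $v\ge0$ with $v_1v_2=M_{12}+M_{21}$ and $v_k^2/2\le M_{kk}$. A mixture of the two orders matches the off-diagonal entries, and the remainder is diagonal and nonnegative.

(b) Every order violates one of the relations $1\prec2,\dots,K\prec1$. For $R(v,\prec)$, the left side is thus at most the sum of $v_kv_l$ over the edges of a path on $K$ vertices. The path has largest eigenvalue $2\cos(\pi/(K+1))$, and $\operatorname{tr}R=\|v\|^2/2$. This gives the bound. The natural order and the Perron vector of the path attain it.

(c) If $M=\sum_jR(v_j,\prec_j)$, then $\sum_jv_jv_j^\top=\mathbf 1\mathbf 1^\top$. This forces $v_j=t_j\mathbf 1$ with $\sum_j t_j^2=1$, and we give $\prec_j$ probability $t_j^2$. The converse is immediate.

(d) Membership in the completely positive cone is NP-hard (Dickinson and Gijben, 2014), and this is the case of symmetric $M$. ∎

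## B Reflections and step demands

We use the following *rectangle bound*. Take two points of consumer $i$'s nondecreasing curve $s_i\mapsto(x_i,w_i)$, and let $(\hat x_i,\hat w_i)$ lie in the axis-parallel rectangle they span. Then every point $(x_i,w_i)$ of the curve satisfies

$$(x_i-\hat x_i)(w_i-\hat w_i)\ge-(\text{area of the rectangle}). \tag{10}$$

Indeed, a point between the two given points lies in the rectangle. For any other point, the two factors have the same weak sign.

### B.1 Proof of Theorem 2

Superscripts indicate the price at which an equilibrium is taken. Put $\hat x=x^-+x^+-x'$ and $\hat w=w^-+w^+-w'$. By Lemma 1(c), $s^+\le s'\le s^-$. So $(x_i',w_i')$ lies in $[x_i^+,x_i^-]\times[w_i^+,w_i^-]$, and so does its reflection $(\hat x_i,\hat w_i)$.

By (2), $J\hat x+\hat w=a-S\hat p$. Subtract this from (2) at the price $p$, and pair with $x-\hat x$:

$$\begin{aligned}\langle\hat p-p,\;q(p)-\hat q\rangle&=(x-\hat x)^\top J(x-\hat x)+\sum_i(x_i-\hat x_i)(w_i-\hat w_i)\\&\ge-\sum_i(x_i^--x_i^+)(w_i^--w_i^+)\\&\ge-\langle p^+-p^-,\;q(p^-)-q(p^+)\rangle .\end{aligned}$$

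The first inequality uses (10) and the second uses (3). Both use the variational condition. ∎

### B.2 Proof of Theorem 3

Clearly (ii) implies (i). Steps 1 and 2 show that (i) implies (iii), and Step 3 shows that (iii) implies (ii).

**Step 1: Every tie is centrally symmetric.** Fix an interior price $p^0$, and let $\Delta$ be the convex hull of the bundles optimal there. Call $d\in\mathbb R^K$ *generic* if the numbers $\langle d,b\rangle$, $b\in\mathcal B$, are distinct. For generic $d$ and small $t>0$, the price $p^0+td$ is regular. Demand there is the minimizer $b(d)$ of $\langle d,\cdot\rangle$ on $\Delta$.

Choose generic $d^1,\dots,d^m$ such that the $b(d^r)$ are all the vertices of $\Delta$. Choose generic $d^\pm$ with $d^-\le d^r\le d^+$ for all $r$, and put $o=b(d^-)+b(d^+)$.

Inequality (4) passes to $q$ at regular prices. Apply it to $p^0+td^-$, $p^0+td^r$ and $p^0+td^+$, and let $t\to0$. This gives

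$$\big\langle p-p^0,\;q(p)-(o-b(d^r))\big\rangle\le0\qquad\text{for all regular } p\text{ and all } r. \tag{11}$$

Taking $p=p^0+td$ shows that $\min_\Delta\langle d,\cdot\rangle\le\langle d,o-b(d^r)\rangle$ for all generic $d$, hence for all $d$. By separation, $o-b(d^r)\in\Delta$. Thus $o-\Delta\subseteq\Delta$, and reflecting again gives $o-\Delta=\Delta$.

**Step 2: Jumps are constant along hyperplanes.** This step parallels the classical fact that a polytope with centrally symmetric faces is a zonotope (see Bolker, 1969).

Let $U(p)=\max_b\{\nu_b-\langle p,b\rangle\}$, so that $q=-\nabla U$ at regular prices. For small $d$,

$$U(p^0+d)-U(p^0)+\tfrac12\langle o,d\rangle=\max_{b\in\Delta}\langle d,\tfrac12o-b\rangle, \tag{12}$$

which is even in $d$ by Step 1.

Let $\mathcal H$ be the finite family of hyperplanes that meet the interior of $\mathcal P$ and on which two bundles give equal utility. Write each as $H=\{p:\langle n_H,p\rangle=c_H\}$, where $n_H$ is a unit vector with at least one positive entry. For interior $p\in H$, let
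$$\kappa_H(p)=\lim_{t\downarrow0}\frac{U(p+tn_H)+U(p-tn_H)-2U(p)}{t}\ge0 .$$
Call such a point *plain* if it lies on no other member of $\mathcal H$. Near a plain point, $U$ is affine on each side of $H$. So $\kappa_H$ is locally constant there, and $q$ drops by $\kappa_Hn_H$ when $\langle n_H,p\rangle$ rises through $c_H$.

By (12), $\kappa_H(p^0+d)=\kappa_H(p^0-d)$ for every interior $p^0\in H$ and all small $d\perp n_H$. A segment joining two plain points contains finitely many points that are not plain, and $\kappa_H$ takes the same value on both sides of each. Hence $\kappa_H$ has a single value on all plain points of $H$.

It follows that
$$q(p)-\sum_{H}\kappa_Hn_H\,\mathbb 1\{\langle n_H,p\rangle<c_H\}$$
takes the same value on adjacent cells of the arrangement. It is therefore a constant $q^0$ off the hyperplanes. No regular price lies on a hyperplane with $\kappa_H>0$, so the identity extends to all regular prices. This is (5), with the vectors $v_H=\kappa_Hn_H$ for $\kappa_H>0$.

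It remains to check signs. Cross $H$ by raising a price $p_k$ with $(n_H)_k>0$. Demand is nonincreasing at regular prices, so $v_H\ge0$. Each such $H$ meets the interior of $\mathcal P$, so its indicator vanishes near $\bar p$. Hence $q^0\ge0$.

**Step 3: Realizing one term.** Fix a nonzero $v\in\mathbb R^K$ and $c\in\mathbb R$. Take one consumer in each of the $r$ segments with $v_k\ne0$, with $\mathcal X_k=[0,|v_k|]$. Write $x_k=(-v_k)_++v_ky_k$ with $y_k\in[0,1]$. Choose the symmetric linear-quadratic market whose potential, up to terms free of $y$, is
$$\sum_k\Big(\frac cr-v_kp_k\Big)y_k-\frac{\|y\|^2}{2n}-\frac n2\sum_{k<l}(y_k-y_l)^2 .$$
Its negative Hessian in $y$ is strictly diagonally dominant, with negative off-diagonal entries. So the market satisfies both conditions, and it is positive when $v\ge0$.

Let $n\to\infty$. Comparison with $y=0$ shows that every limit point of the maximizers has the form $\theta\mathbf 1$. Comparison with other constant vectors shows that $\theta$ maximizes $(c-\langle v,p\rangle)\theta$ on $[0,1]$. Demand therefore converges to $(-v)_++v\,\mathbb 1\{\langle v,p\rangle<c\}$ whenever $\langle v,p\rangle\ne c$.

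If (5) holds, then $U$ is an affine function plus $\sum_j(c_j-\langle v_j,p\rangle)_+$. So no regular price lies on the hyperplane of a nonzero $v_j$. A disjoint union of these markets and a constant one proves (ii). ∎

### B.3 Proof of Proposition 1

**Sufficiency.** For step demands, use Step 3 above with signed $v$. For affine demands, write $M=\sum_jv_jv_j^\top$ and use (9) for each term. Choose $a$ so that the equilibrium is $\bar x+J^{-1}S(\bar p-p)$, where $\bar x$ is large enough to keep this nonnegative for all $\varepsilon\le1$ and $p\in\mathcal P$.

**Necessity.** The affine case follows from Lemma 1(a) and (d). For step demands, it suffices to prove (11) for some vector $o$. The rest of Steps 1 and 2 uses positivity only to check signs.

Fix a symmetric contraction market and $\lambda>0$ with $|G|\lambda<D\lambda$. Writing $\tilde y_i=y_i/\lambda_i$,
$$\|y\|_J^2:=y^\top Jy=\sum_i\lambda_i\big((D-|G|)\lambda\big)_i\,\tilde y_i^2+\sum_{i<j}|g_{ij}|\lambda_i\lambda_j\big(\tilde y_i-\operatorname{sgn}(g_{ij})\tilde y_j\big)^2 .$$
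The function $\Phi(t_1,\dots,t_m)=\max_rt_r+\min_rt_r$ is odd, positively homogeneous and 2-Lipschitz. Applying it coordinatewise and comparing the squares term by term gives

$$\|\Phi(y^1,\dots,y^m)\|_J^2\le4\sum_r\|y^r\|_J^2 . \tag{13}$$

Take prices $p^1,\dots,p^m$ with equilibria $x^r$ and demands $q^r$. Put
$$\eta=\max_{r,r'}\langle p^{r'}-p^r,q^r-q^{r'}\rangle,\qquad o=S^\top\Phi(x^1,\dots,x^m).$$
Then $0\le o\le2\sum_rq^r$.

Fix $r$ and let $\hat x=\Phi(x^1,\dots,x^m)-x^r$. Since $\hat x-x^r=\Phi(x^1-x^r,\dots,x^m-x^r)$, (3) and (13) give $\|\hat x-x^r\|_J^2\le4m\eta$. For any price $p$, (2) yields
$$\langle p^r-p,\;q(p)-(o-q^r)\rangle=(x-\hat x)^\top J(x-x^r)+\sum_i(x_i-\hat x_i)(w_i-w_i^r).$$

Since $J$ is symmetric, completing the square bounds the first term below by $-\frac14\|\hat x-x^r\|_J^2\ge-m\eta$. The point $(\hat x_i,w_i^r)$ lies in the rectangle spanned by the curve points with the smallest and largest of $s_i^1,\dots,s_i^m$. By (3), these rectangles have total area at most $\binom m2\eta$. Hence (10) gives
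$$\langle p-p^r,\;q(p)-(o-q^r)\rangle\le m^2\eta .$$

Now take $p^r=p^0+td^r$. Pass to the limit along the generating sequence, and then let $t\to0$. At each stage use a subsequence on which the bounded vector $o$ converges. After the first limit $\eta=O(t)$, so we obtain (11). ∎

## C The benchmark classes

### C.1 Proof of Proposition 2

Necessity follows from (3), since distinct bundles come from distinct equilibria. For sufficiency, choose $\tau>0$ so small that the strict inequalities still hold with $z^s=q^s+\tau p^s$ in place of $q^s$.

**Step 1: An auxiliary matrix.** There is an $n\times n$ matrix $A$, with positive definite symmetric part, such that

$$A_{st}-A_{ss}\ge\langle z^s,p^s-p^t\rangle\qquad\text{for all } s,t. \tag{14}$$

In general, take
$$A_{st}=\tfrac12\langle z^s+z^t,p^s-p^t\rangle+\varepsilon\mathbb 1\{s=t\}.$$
The first term is skew-symmetric, as in minimax proofs of monotone extension theorems (Minty, 1970). For $s\neq t$ it exceeds the right side of (14) by $-\frac12\langle z^s-z^t,p^s-p^t\rangle>0$. So a small $\varepsilon>0$ works.

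In the symmetric case, take $A_{st}=(L+U_s)(L+U_t)/L+\varepsilon\mathbb 1\{s=t\}$. For $s\ne t$ we get $A_{st}-A_{ss}=(1+U_s/L)(U_t-U_s)-\varepsilon$. So large $L$ and small $\varepsilon>0$ work.

**Step 2: The market.** Take one consumer in each segment and $n$ more in segment 1, all with $\mathcal X_i=\mathbb R_+$. Fix $0<\theta<\min_sq_1^s$, and let $Ex$ be the last $n$ coordinates of $x$ divided by $\theta$. Let $Z$ have rows $(z^s)^\top$, and put
$$c_s=A_{ss}+\langle z^s,p^s\rangle,\quad F=S^\top-Z^\top E,\quad J=E^\top AE+\tau^{-1}F^\top F,\quad a=E^\top c .$$
The market is variational, because $Ex=0$ and $Fx=0$ force $x=0$. It is symmetric when $A$ is.

Let $x^t=(q^t-\theta e_1,\theta e_t)\ge0$. Then $S^\top x^t=q^t$, $Ex^t=e_t$ and $Fx^t=-\tau p^t$. Therefore
$$Jx^t-a+Sp^t=E^\top(Ae_t-c+Zp^t).$$
By (14), this vector is nonnegative and vanishes on the support of $x^t$. So $x^t$ is the equilibrium at $p^t$.

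**Step 3: Negative links.** Choose $\ell>0$ with $\ell^\top x^t=1$ for all $t$, by making its first $K$ entries small and solving for the others. Replace $(J,a)$ by $(J+\kappa\ell\ell^\top,\,a+\kappa\ell)$ with $\kappa>0$. This preserves the equilibria $x^t$, the variational condition and symmetry. For large $\kappa$ it gives $G\le0$. ∎

### C.2 Proof of Theorem 4

Necessity is Lemma 1 in every case.

**Parts (iii) and (iv).** Let $p^0$ be the center of $\mathcal P$. With $L$ large and $\varepsilon$ small, replace $q$ by its uniform approximation
$$q\big(p^0+(1-\varepsilon)(p-p^0)\big)+\varepsilon(L\mathbf 1-p).$$
We may thus assume that $q$ is defined on a larger box, is strictly positive, and obeys the law of demand strictly. In case (iv), we may also assume that $U$ is strictly convex.

Proposition 2 gives a market with $G\le0$, symmetric in case (iv), whose demand $\tilde q$ equals $q$ on an $\eta$-net of the larger box. For $p\in\mathcal P$, write $\tilde q(p)-q(p)=\alpha e$ with $\alpha\ge0$ and $\|e\|=1$. For small $\eta$, there is a net point $p'$ within $\eta$ of $p-2\eta e$. The law of demand for $\tilde q$ gives
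$$\alpha\eta\le\langle\tilde q(p)-q(p),\,p-p'\rangle\le\langle q(p')-q(p),\,p-p'\rangle\le3\eta\,\|q(p')-q(p)\| .$$
By uniform continuity, $\tilde q\to q$ uniformly as $\eta\to0$.

**Acyclic networks in (iii).** We unroll the Peaceman–Rachford iteration. Murari et al. (2026) use a closely related averaged iteration for neural networks.

Take the market $(J,a)$ just constructed and put $Y=(J-I)(J+I)^{-1}$. The variational condition gives $\|Y\|<1$, and $J(I-Y)=I+Y$. Take $m$ copies of the consumers. Define $\mathcal Y$ by $(\mathcal Y\xi)^t=Y\xi^{t-1}$ for $1\le t\le m$, with $\xi^0=0$, and set
$$\mathcal J=(I+\mathcal Y)(I-\mathcal Y)^{-1}.$$
This matrix is triangular with unit diagonal. For $y=(I-\mathcal Y)\xi\neq0$,
$$\mathcal Jy=y+2\mathcal Y\xi,\qquad y^\top\mathcal Jy=\|\xi\|^2-\|\mathcal Y\xi\|^2>0 .$$
So the market with matrix $m\mathcal J$, and intercepts $a$ in each copy, is acyclic and variational.

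Write its equilibrium as $y/m$, and put $b=a-Sp$. Then $y^t=(b-2Y\xi^{t-1})_+$, which means
$$\xi^t=\tfrac12b+\big|\tfrac12b-Y\xi^{t-1}\big| .$$
This iteration is a contraction, so $\xi^t\to\xi^*$ and $y^t\to y^*=(I-Y)\xi^*$, uniformly on $\mathcal P$. Since $Jy^*=y^*+2Y\xi^*$, the limit satisfies $y^*=(y^*+b-Jy^*)_+$. Hence $y^*$ is the equilibrium of the original market. The new demand $\frac1m\sum_tS^\top y^t$ therefore converges uniformly to $\tilde q$.

**Part (ii).** We use a continuous version of the monotone interpolation network of Mikulincer and Reichman (2022). Write $[t]=\min\{1,t_+\}$. Consider finitely many gates
$$y_i=\Big[\alpha_i-\kappa_ip_{\sigma(i)}+\sum_{j<i}\gamma_{ij}y_j\Big],$$
with $\kappa_i>0$ and weights $\omega_i>0$. Then $x_i=\omega_iy_i$ is the equilibrium of the linear-quadratic market with
$$\mathcal X_i=[0,\omega_i],\quad \mu_i=\frac1{\kappa_i\omega_i},\quad a_i=\frac{\alpha_i}{\kappa_i},\quad g_{ij}=\frac{\gamma_{ij}}{\kappa_i\omega_j}.$$
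This market is acyclic, so it satisfies the contraction condition. It is positive if all $\gamma_{ij}\ge0$. By taking uniform limits, we may allow $\kappa_i=0$ or $\omega_i=0$.

Let $f=q_k$ be nonincreasing. Take a finite $\mathcal C\subset\mathcal P$ such that every $p\in\mathcal P$ has some $c\in\mathcal C$ with $p\le c\le p+\eta\mathbf 1$. Build the gates
$$y_{c,l}=\Big[1+\frac{c_l-p_l}\eta\Big],\qquad y_c=\Big[1-K+\sum_ly_{c,l}\Big],\qquad z_j=\Big[\sum_{c:\,f(c)\ge j\eta}y_c\Big],$$
for $1\le j\le(\max f)/\eta$. Place the $z_j$ in segment $k$ with weight $\eta$, and give the other gates weight zero.

We have $y_c=1$ if $p\le c$, and $y_c=0$ unless $p\le c+\eta\mathbf 1$. Let $\epsilon_f$ be the modulus of continuity of $f$ in the maximum norm. Since $f$ is nonincreasing,
$$f(p)-\epsilon_f(\eta)-\eta\le\eta\sum_jz_j\le f(p)+\epsilon_f(\eta).$$
A disjoint union over $k$ proves (ii).

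**Part (i).** By approximation, assume that $f=q_k$ is Lipschitz. For large $L$, both $f_2=L\langle\mathbf 1,\bar p-p\rangle$ and $f_1=f+f_2$ are nonnegative and nonincreasing. Build their approximations $\tilde f_1,\tilde f_2$ as in (ii), now giving every gate weight zero. Add the gate $[(\tilde f_1-\tilde f_2)/B]$ in segment $k$, with weight $B>\max f$. Its consumption converges uniformly to $f$. A disjoint union over $k$ completes the proof. ∎
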